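# The Exact Stationarity Threshold of Cross-Round Divergence-Aware Aggregation with Small Steps and Many Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCDA (Wang et al., 2024) aggregates one of each client's last $K$ local models, chosen by local loss and divergence. Its $O(1/\sqrt T)$ guarantee concerns an idealized rule that also uses full local gradients. We study the implemented rule under full participation, exact loss values, a constant step size, and bounded Lipschitz sample gradients. We first show that the guarantee does not extend to it. On a convex problem with two strongly heterogeneous clients and one local step, the expected squared gradient norm stays at $\Omega(K\sigma_l^2)$ after a transient, for every step size up to $1/(4L)$. We then determine exactly what can be guaranteed with small steps and many clients. Let $\sigma_l^2$ and $\sigma_g^2$ be the local and global gradient variances. For one local step, let $\Gamma$ be the positive root of
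$$\Gamma^2+\sigma_g^2\Gamma=\frac{(K-1)^2}{2K-1}\,\sigma_l^2\sigma_g^2 .$$
On non-convex problems of any dimension, some iterate reaches squared gradient norm $\Gamma+\varepsilon$ with high probability. On a convex problem in the plane, with the cache filled at the initial point, no iterate reaches $\Gamma-\varepsilon$ for a number of rounds exponential in the number of clients. We obtain the threshold for any number of local steps.

## 1 Introduction

In Federated Learning (FL), the server usually averages the local models of the current round, as in FedAvg (McMahan et al., 2017). FedCDA instead caches $K$ models per client and averages a combination with small loss and small divergence. Wang et al. (2024) derive this rule from a smoothness bound, their objective (3), and prove an $O(1/\sqrt T)$ rate for its minimizer. That objective needs the full gradient at every cached model. Their algorithm therefore drops the gradient term and solves their objective (5), or its batch version (8). They bound the resulting error in one round, but not its accumulation over rounds.

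In this paper, we ask what convergence guarantee is possible for the implemented rule. The obstacle is that the selection looks at the outcome of local training. With small steps, losses differ at first order in the step size, while the divergence is of second order. Each client therefore contributes the model whose noise was luckiest for its own loss. Under heterogeneity, these individually helpful choices can add up to a push against the global gradient. This push is as large as the gradient step itself, so reducing the step size does not remove it.

Our contributions, all in the setting of Sections 3 and 4, are:

- **Non-convergence.** For every $K\ge2$, FedCDA fails to converge on a fixed one-dimensional convex problem with two strongly heterogeneous clients. This holds with one local step, any constant step size up to $1/(4L)$, and any length of warm-up.
- **A lower bound with the exact constant.** For any positive variances and any number of local steps, we construct a problem on which small-step FedCDA stays above $\Gamma-\varepsilon$ for $e^{\Omega(N)}$ rounds, where $N$ is the number of clients. It climbs to this level even when warmed up at the optimum.
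- **A matching upper bound.** With small steps and many clients, the best iterate reaches $\Gamma+\varepsilon$ on non-convex problems, with constants independent of the dimension. To our knowledge, this is the first convergence guarantee for the implemented rule.

## 2 Related Works

**Cross-Round Aggregation** The closest work is Wang et al. (2024). We do not contradict their Theorem 3, which concerns the idealized rule. Like its proof, we assume full participation, and our small-step regime contains its choice $\eta\propto T^{-1/2}$.

**Selection Bias** Selecting samples by their loss changes the objective of SGD (Shah et al., 2020; Kawaguchi & Lu, 2020). Selecting clients by their loss introduces a non-vanishing term into the convergence bound (Cho et al., 2022). Skewed noise has been used to defeat Adam (Reddi et al., 2018), robust aggregators (Karimireddy et al., 2021) and clipping (Koloskova et al., 2023), and our first example borrows this device. Analyses of biased SGD (Ajalloeian & Stich, 2020) do not cover FedCDA, which selects the starting point of each update together with its noise.

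**Stale Updates** Averaging stale models is analyzed for convex problems by Mishchenko et al. (2018). Delays that depend on the data are studied by Dahan et al. (2026). In FedCDA, a noisy update may be reused $K$ times or never used, according to its outcome. We borrow two standard tools from asynchronous optimization (Tsitsiklis et al., 1986): tracking a maximum over a window, and contracting a convex hull by averaging. The usual contraction arguments assume a lower bound on the averaging weights. Here the weights are chosen by the algorithm, and we have to prove that they mix.

## 3 Setup

There are $N$ clients, and the goal is to minimize
$$F(w)=\operatorname{avg}_n F_n(w),\qquad F_n(w)=\mathbb E_{\xi\sim\mathcal D_n}f_n(w;\xi),\qquad w\in\mathbb R^d, \tag{1}$$
where $\operatorname{avg}_n=\frac1N\sum_{n=1}^N$ and $F$ is bounded below. Samples are independent across clients, rounds and steps.

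**Assumption 1 (Smoothness).** *Every $\nabla f_n(\cdot;\xi)$ is $L$-Lipschitz.*

**Assumption 2 (Bounded Variance).** *For all $w$ and $n$, $\mathbb E\|\nabla f_n(w;\xi)-\nabla F_n(w)\|^2\le\sigma_l^2$. For all $w$, $\operatorname{avg}_n\|\nabla F_n(w)-\nabla F(w)\|^2\le\sigma_g^2$, where $\sigma_g>0$.*

**Assumption 3 (Bounded Gradient).** *$\|\nabla f_n(w;\xi)\|\le M$ for all $n,w,\xi$.*

Assumptions 1 and 3 are sample-wise versions of those of Wang et al. (2024). Our lower bounds therefore also hold under their assumptions.

## 4 Methodology

### 4.1 The FedCDA Algorithm

Fix a cache size $K\ge2$. In round $t=0,1,\dots$, every client $n$ takes $E$ SGD steps of size $\eta$ from $w_t$ and obtains $y_t^n$. We write $\gamma=\eta E$ and $I_t=\{t-K+1,\dots,t\}$.

From some round $t_0\ge K-1$ on, the server chooses $s_1,\dots,s_N\in I_t$ to minimize
$$\operatorname{avg}_n\Big[F_n(y^n_{s_n})+\frac L2\|y^n_{s_n}-w\|^2\Big],\qquad\text{where } w=\operatorname{avg}_n y^n_{s_n}, \tag{2}$$
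and sets $w_{t+1}=w$. This is objective (5) of Wang et al. (2024). Their batch version splits the clients into groups. For each group in turn, it minimizes (2) over the clients seen so far, keeping earlier choices fixed. **All our results hold for both versions**, with any grouping and any tie-breaking that does not use future samples.

There are two natural ways to fill the cache:

- **Warm start.** Rounds $t<t_0$ use FedAvg.
- **Cold start.** The server waits until the cache is full, so $t_0=K-1$ and $w_0=\dots=w_{K-1}$.

For $t\ge t_0$, let $W_t$ be the convex hull of $\{w_s:s\in I_t\}$, and let $D_t$ be its diameter. Each local model is within $\gamma M$ of its starting point, so
$$w_{t+1}=\bar x_t+\gamma v_t,\qquad \bar x_t=\operatorname{avg}_n w_{s_n}\in W_t,\qquad \|v_t\|\le M. \tag{3}$$
For $t<t_0$, we define $v_t$ in the same way with $\bar x_t=w_t$.

**Proposition 1.** *For each client $n$, there is a point $m$ in the convex hull of all cached models such that $s_n$ minimizes $F_n(y_s^n)+\frac L2\|y_s^n-m\|^2$ over $s\in I_t$. In particular,*
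$$F_n(y^n_{s_n})\le\min_{s\in I_t}F_n(y_s^n)+\frac L2(D_t+2\gamma M)^2. \tag{4}$$

Indeed, the mean minimizes the sum of squared distances, so (2) is a joint minimization over the selection and a free center $w$. Take $m$ to be the optimal center when client $n$ is processed. Inequality (4) follows because the cached models have diameter at most $D_t+2\gamma M$.

### 4.2 The Threshold

For a real random variable $Z$, let $\bar Z_1,\dots,\bar Z_K$ be independent, each an average of $E$ independent copies of $Z$. Define
$$\beta=\sup\Big\{\mathbb E\max_{k\le K}\bar Z_k:\ \mathbb EZ=0,\ \mathbb EZ^2\le\sigma_l^2\Big\},\qquad \Gamma=\frac{\sqrt{\sigma_g^4+4\beta^2\sigma_g^2}-\sigma_g^2}{2}. \tag{5}$$
Thus $\Gamma^2+\sigma_g^2\Gamma=\beta^2\sigma_g^2$.

**Proposition 2.** *We have*
$$\frac{\sigma_l}{8}\sqrt{\frac KE}\le\beta\le\frac{(K-1)\sigma_l}{\sqrt{(2K-1)E}},$$
*with equality on the right when $E=1$. Moreover, $\frac12\min\{\beta^2,\beta\sigma_g\}\le\Gamma\le\min\{\beta^2,\beta\sigma_g\}$.*

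The proof is in Appendix A.1. Intuitively, choosing among $K$ noisy updates can add a bias of norm $\beta$ to a client's gradient. Since the client's choice lowers its own loss, this bias cannot oppose its own gradient. It can oppose the global gradient only as far as the two gradients point in different directions, and this is how $\sigma_g$ enters.

## 5 Theoretical Analysis

We begin with a fixed problem on which FedCDA does not converge.

**Theorem 1 (Non-convergence with Two Clients).** *Let $E=1$, $\sigma_l>0$ and $\sigma_g\ge40\sqrt K\sigma_l$. There is a convex instance with $N=2$ and $d=1$, satisfying Assumptions 1–3 for some $M$, with the following property. Let $w_0$ be the minimizer of $F$ and use either start. Then for every $0<\eta\le1/(4L)$ and every $t\ge t_0+8K/(\eta L)$,*
$$\mathbb E\|\nabla F(w_t)\|^2\ge\frac{(K-1)\sigma_l^2}{250}.$$

The proof is in Appendix A.2. On the same instance, FedAvg satisfies $\mathbb E\|\nabla F(w_t)\|^2\le\eta L\sigma_l^2/4$ for all $t$. Taking $\eta\propto T^{-1/2}$ shows that the $O(1/\sqrt T)$ guarantee cannot be transferred to the implemented rule.

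The next theorem removes the conditions on $E$ and $\sigma_g$ and gives the exact constant.

**Theorem 2 (Lower Bound).** *Fix $K,E,L$, positive $\sigma_l,\sigma_g$, and $\varepsilon\in(0,\Gamma)$. There are $M,\gamma_0,c,C>0$ such that, for every even $N$, some convex instance with $d=2$ satisfies Assumptions 1–3 and has the following property. For every $\gamma\le\gamma_0$ and every $T$, each of these statements holds with probability at least $1-5Te^{-cN}$.*

*(a) With a cold start at a suitable point, $\|\nabla F(w_t)\|^2>\Gamma-\varepsilon$ for all $t\le T$.*

*(b) With a warm start of any length from the minimizer of $F$, $\|\nabla F(w_t)\|^2>\Gamma-\varepsilon$ for all $t_0+C/\gamma\le t\le T$.*

**Ideas of Proof:** Each client's noise is almost orthogonal to its own gradient. The small remaining component decides the selection, and the rest pushes the global model uphill. We tune the noise direction so that the model climbs slowly. Differences between starting points then never outweigh differences in noise. Details are in Appendix A.4.

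Our last theorem shows that no instance is worse.

**Theorem 3 (Upper Bound on Non-convex Functions).** *For every $\varepsilon>0$, there are $\gamma_0,c,C>0$, depending only on $\varepsilon,K,E,L,M,\sigma_l,\sigma_g$, with the following property. Under Assumptions 1–3, for either start, every $\gamma\le\gamma_0$ and every $T\ge1$, with probability at least $1-CTe^{-cN}$,*
$$\min_{t_0\le t\le t_0+T}\|\nabla F(w_t)\|^2\le\Gamma+\varepsilon\qquad\text{or}\qquad F(w_{t_0+T})\le F(w_{t_0})+C\gamma-c\gamma T .$$
*If $\sigma_l=0$, then $\Gamma=0$ and this holds with probability one for every $N$.*

The second alternative is impossible once $c\gamma T>F(w_{t_0})-\inf F+C\gamma$. So on a fixed scale of initial suboptimality, $O(1/\gamma)$ rounds and $N$ of order $\log(1/\gamma)$ suffice to reach $\Gamma+\varepsilon$. By Theorem 2(a), reaching $\Gamma-\varepsilon$ can take $e^{\Omega(N)}$ rounds. Hence $\Gamma$ is the exact threshold for the cold start, when $M$ is large enough.

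**Ideas of Proof:** If $D_t=O(\gamma)$, a Lagrange multiplier argument shows that the update is a descent direction whenever $\|\nabla F\|^2>\Gamma$. The difficulty is to keep $D_t$ small. The cache could split into interleaved trajectories that separate, and averaging them later could increase a non-convex loss. We show that sustained descent forces a constant fraction of the clients to set new loss records. Such a client discards all its older models, and this contracts $W_t$. Details are in Appendix A.5.

## 6 Evaluation

We report no experiments. Table 1 evaluates (5) for the cache sizes $K=2,3,4$ tested by Wang et al. (2024).

Table 1: The ratio $\Gamma/\sigma_l^2$ for $E=1$.

| | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|
| $\sigma_g=0.1\sigma_l$ | 0.05 | 0.08 | 0.11 |
| $\sigma_g=\sigma_l$ | 0.26 | 0.52 | 0.74 |
| $\sigma_g\to\infty$ | 1/3 | 4/5 | 9/7 |

In general, Proposition 2 gives
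$$\Gamma=\Theta\Big(\min\Big\{\frac{K\sigma_l^2}{E},\ \sigma_l\sigma_g\sqrt{\frac KE}\Big\}\Big).$$
The threshold is positive for every $K\ge2$ whenever noise and heterogeneity are both present, and it does not decrease with $N$. To make $\Gamma\le\varepsilon$ for some $\varepsilon\le\sigma_g^2$, each client needs $E=\Omega(K\sigma_l^2/\varepsilon)$ samples per round, however many clients there are.

## 7 Conclusion

Dropping the gradient term from the FedCDA objective costs convergence. With small steps and many clients, the remaining guarantee is the threshold $\Gamma$, which is sharp for the cold start.

Theorem 3 controls the best iterate rather than a time average, and its constants are not optimized. For the warm start, Theorem 2(b) shows that the level $\Gamma-\varepsilon$ can persist after a transient, but we do not determine the best-iterate threshold. Partial participation, estimated losses, and local training run to convergence are outside our results.

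## A Proofs

We write $\operatorname{clip}(x,[l,u])$ for the projection of $x$ onto $[l,u]$, and $\mathbb B$ for the closed unit ball.

### A.1 Proof of Proposition 2

We use the following theorem of Hartley & David (1954) and Gumbel (1954). The expected maximum of $K$ i.i.d. variables with mean zero and variance $\sigma^2$ is at most $\sigma(K-1)/\sqrt{2K-1}$, and this bound is attained. Since $\bar Z_k$ has variance at most $\sigma_l^2/E$, this gives the upper bound on $\beta$, with equality for $E=1$.

For the lower bound, take $Z=\sigma_l(X-r)/\sqrt r$, where $X$ is Bernoulli with parameter $r=1/(KE)$. At least one of the $KE$ copies of $X$ equals 1 with probability at least $1-1/e$. Hence
$$\mathbb E\max_k\bar Z_k\ge\sigma_l\sqrt{K/E}\,(1-1/e-1/K)\ge\tfrac18\sigma_l\sqrt{K/E}.$$

Finally, $x\mapsto x^2+\sigma_g^2x$ is increasing on $[0,\infty)$. It is at least $\beta^2\sigma_g^2$ at $x=\min\{\beta^2,\beta\sigma_g\}$, and at most $\frac34\beta^2\sigma_g^2$ at half this value. ∎

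### A.2 Proof of Theorem 1

**The instance.** Put
$$r=e^{-3/(K-1)},\qquad z_+=\sigma_l\sqrt{r/(1-r)},\qquad z_-=\sigma_l\sqrt{(1-r)/r}.$$
Let $Z=z_+$ with probability $1-r$, and $Z=-z_-$ otherwise. Then $\mathbb EZ=0$, $\mathbb EZ^2=\sigma_l^2$ and $z_++z_-=z_+/r$. Since $3x\le e^{3x}-1\le20x$ on $[0,1]$,
$$z_+^2\ge(K-1)\sigma_l^2/20,\qquad \max\{z_+,z_-\}\le\sqrt{10K}\,\sigma_l<\sigma_g/12.$$
Let $q'(w)=\operatorname{clip}(Lw,[-2\sigma_g,2\sigma_g])$ and define
$$f_1(w;Z)=q(w)-(\sigma_g+Z)w,\qquad f_2(w)=q(w)+\sigma_gw .$$
Then $F=q$ is minimized at $0$, and Assumptions 1–3 hold with $M=4\sigma_g$.

**The selection.** Let $\rho=1-\eta L$ and $\mathcal X=[-z_-/(2L),\,z_+/(2L)]$. For $w_s\in\mathcal X$,
$$y_s^1=\rho w_s+\eta(\sigma_g+Z_s),\qquad y_s^2=\rho w_s-\eta\sigma_g .$$
The average of any two such models, one per client, lies in $\mathcal X$. So all iterates lie in $\mathcal X$, and every cached model satisfies $L|y|<\sigma_g/3$. For $y$ and $m$ in this range, $F_1(y)+\frac L2(y-m)^2$ has derivative $2Ly-Lm-\sigma_g<0$. By Proposition 1, the largest cached model of client 1 is selected.

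Put $u_t=z_+/(2L)-w_t\ge0$ and $U_t=\max_{s\in I_t}u_s$. For $t\ge t_0$, whichever model of client 2 is selected,
$$u_{t+1}\le\frac12\min_{s\in I_t}\big[\rho u_s+\eta(z_+-Z_s)\big]+\frac\rho2U_t. \tag{6}$$

**A block of $K$ rounds.** Call round $s$ *unlucky* if $Z_j=-z_-$ for all $j\in I_s$. Let $J_t$ be the indicator that one of the rounds $t,\dots,t+K-1$ is unlucky. We claim that
$$U_{t+K}\le\rho U_t+\eta(z_++z_-)J_t. \tag{7}$$

If $J_t=0$, then (6) gives $u_{s+1}\le\rho U_s$ throughout the block, which implies (7).

If $J_t=1$, let $X=\rho U_t+\eta(z_++z_-)$. Index $t$ stays in the cache throughout the block, so the minimum in (6) is at most $X$ in each of its rounds. If $u_{t+1},\dots,u_s\le X$, then $\rho U_s\le X$, and (6) gives $u_{s+1}\le X$. So (7) follows by induction.

If the first unlucky round of the block is $s>t$, then $Z_{s-K}=z_+$. Therefore
$$\Pr(J_t=1)\le r^K\big(1+(K-1)(1-r)\big)\le4r^K,$$
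and $(z_++z_-)\mathbb EJ_t\le4e^{-3}z_+\le z_+/5$.

We always have $U_t\le e^3z_+/(2L)$. For $t\ge t_0+8K/(\eta L)$, we can iterate (7) at least $7/(\eta L)$ times. This gives $L\,\mathbb EU_t\le z_+(e^{-4}/2+1/5)$, and hence
$$\mathbb E\,F'(w_t)=L\,\mathbb Ew_t\ge0.29\,z_+ .$$
Jensen's inequality and $0.29^2/20>1/250$ complete the proof. ∎

### A.3 Common Tools

From now on, constants in $O(\cdot)$ do not depend on $\gamma,N,d,t$ or the samples. For the samples $\xi^n_{s,e}$ used in round $s$, define
$$\zeta_s^n(x)=\frac1E\sum_{e=1}^E\nabla f_n(x;\xi^n_{s,e})-\nabla F_n(x).$$
If $\|w_s-x\|=O(\gamma)$ and $g_n=\nabla F_n(x)$, then Assumptions 1 and 3 give, for every realization of the samples,
$$y_s^n=w_s-\gamma\big(g_n+\zeta_s^n(x)\big)+O(\gamma^2), \tag{8}$$
$$F_n(y_s^n)=F_n(x)+\langle g_n,w_s-x\rangle-\gamma\|g_n\|^2-\gamma\langle g_n,\zeta_s^n(x)\rangle+O(\gamma^2). \tag{9}$$
Also, (3) implies that for $t\ge t_0$,
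$$W_{t+1}\subseteq W_t+\gamma\|v_t\|\mathbb B. \tag{10}$$

**Lemma 1 (Mixing).** *Let $s\ge t_0$ and $p\in(0,1]$. Suppose that in each round $r=s,\dots,s+K-1$, we have $\|v_r\|\le V$ and at least $pN$ clients select an index that is at least $s$. Then*
$$W_{s+K}\subseteq p^Kw_s+(1-p^K)W_s+K\gamma V\,\mathbb B .$$

**Proof:** We show by induction on $j\le K$ that $w_{s+j}$ is within $j\gamma V$ of a convex combination of $(w_r)_{r\in I_s}$ that has weight at least $p^j$ on $w_s$. This is clear for $j=0$. In $\bar x_{s+j}$, the points $w_s,\dots,w_{s+j}$ have total weight at least $p$, and all other points have indices in $I_s$. Substituting the representations of $w_s,\dots,w_{s+j}$ into (3) gives the claim for $j+1$. The lemma follows because the set on its right-hand side is convex. ∎

### A.4 Proof of Theorem 2

**Constants.** Fix $G>0$ with $\Gamma-\varepsilon<G^2<\Gamma$, so that $G^4+\sigma_g^2G^2<\beta^2\sigma_g^2$.

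Any admissible $Z$ in (5) is an $L^1$ limit of its conditional expectations on finite partitions. These have mean zero and no larger variance, and $\mathbb E\max_k\bar Z_k$ is continuous in $L^1$. So there is a finitely supported admissible $Z$ for which $\beta_0=\mathbb E\max_k\bar Z_k$ satisfies
$$G^4+\sigma_g^2G^2<\beta_0^2\sigma_g^2. \tag{11}$$
Put
$$\theta_*=G/\beta_0,\qquad\kappa=\sqrt{1-\theta_*^2},\qquad\chi=\kappa\sigma_g-G\theta_* .$$
Inequality (11) gives $\theta_*<1$ and $\chi>0$.

Let $\omega>0$ be the smallest gap between distinct values of $\bar Z_1$. Let $p=\frac12\Pr(\bar Z_K>\max_{k<K}\bar Z_k)$, which is positive because $Z$ is not constant. Set
$$\mu=\frac{L}{1+\|Z\|_\infty/\beta_0},\qquad M=4(G+\sigma_g)+\|Z\|_\infty .$$
Choose $\nu>0$ so small that
$$\nu\le\tfrac12\min\{G,\chi\},\qquad(G-\nu)^2>\Gamma-\varepsilon,\qquad 6KM\nu/p^K\le\omega\chi/4 .$$
The bound $\gamma_0\le\min\{1,1/\mu\}$ is chosen last.

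**The instance.** Write $w=(a,b)$. Define $q$ and $S$ by
$$q'(a)=\operatorname{clip}\big(\mu a,[-2(G+\sigma_g),2(G+\sigma_g)]\big),\qquad S'(a)=\theta(a)=\operatorname{clip}\Big(\frac{\mu a+\nu}{\beta_0},[0,\theta_*]\Big).$$
Give half of the clients the sign $e_n=1$ and the others $e_n=-1$. Let
$$f_n(a,b;Z)=q(a)+q(b)+e_n\sigma_gb+Z\big(e_n\kappa b-S(a)\big).$$
Each $F_n$ is convex, and $F=q(a)+q(b)$ is minimized at $0$. The noise in round $s$ is
$$\zeta_s^n(a,b)=\bar Z_s^n\,\big(-\theta(a),\,e_n\kappa\big),$$
where $\bar Z_s^n$ is the average of the client's $E$ samples. Since $\theta(a)^2+\kappa^2\le1$ and $\theta$ is $(\mu/\beta_0)$-Lipschitz, Assumptions 1–3 hold.

We work in the box
$$\mathcal X=\{-\nu/2\le\mu a\le G+\nu/2,\ \ |\mu b|\le\nu/2\}.$$
On $\mathcal X$ we have $\nabla F(w)=\mu w$, and
$$\beta_0\theta(a)-\mu a=\min\{\nu,G-\mu a\}, \tag{12}$$
$$\big\langle\nabla F_n(w),(-\theta(a),e_n\kappa)\big\rangle=\kappa\sigma_g-\mu a\theta(a)+e_n\kappa\mu b\ge\chi-\nu\ge\chi/2. \tag{13}$$
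The cold start is at $(G/\mu,0)$, and the warm start is at $(0,0)$.

**Good rounds.** Call a round $t<t_0$ good if, within each half of the clients, the average of $\bar Z_t^n$ is at most $\nu/4$ in absolute value. Call a round $t\ge t_0$ good if both of the following hold:

1. Within each half, the average of $\max_{s\in I_t}\bar Z_s^n$ is within $\nu/4$ of $\beta_0$.
2. For at least $pN$ clients, this maximum is attained only at $s=t$.

By Hoeffding's inequality, all rounds before $T$ are good with probability at least $1-5Te^{-cN}$. Assume this from now on.

**Induction.** We show that in each round $t<T$:

- $w_{t+1}\in\mathcal X$ and $\|v_t\|\le2\nu$;
- if $t\ge t_0$, at least $pN$ clients select index $t$.

In a FedAvg round, (8) gives $w_{t+1}=(1-\gamma\mu)w_t+\gamma\,\mathrm{err}$ with $\|\mathrm{err}\|_\infty\le\nu/4+O(\gamma)\le\nu/2$. Thus $\|\mu w_t\|_\infty\le\nu/2$ throughout the warm-up, and the claim holds for $t<t_0$. For the cold start, it holds trivially in these rounds.

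Now let $t\ge t_0$, and assume the claim for all earlier rounds. We have $D_{t_0}\le2K\nu\gamma$, so (10) gives $D_s\le6K\nu\gamma$ for $t_0\le s\le\min\{t,t_0+K-1\}$. For later $s\le t$, Lemma 1 gives $D_s\le(1-p^K)D_{s-K}+4K\nu\gamma$. Therefore
$$D_t\le6K\nu\gamma/p^K .$$

Suppose that $s,s'\in I_t$ and $\bar Z_s^n>\bar Z_{s'}^n$. Equation (9) at $x=w_t$, together with (13), gives
$$F_n(y_{s'}^n)-F_n(y_s^n)\ge\gamma\omega\chi/2-MD_t-O(\gamma^2)\ge\gamma\omega\chi/4-O(\gamma^2).$$
For small $\gamma$, (4) then rules out $s'$. So every client selects a maximizer of $\bar Z_s^n$, and at least $pN$ clients select $t$.

Write $\bar x_t=(\bar a,\bar b)\in\mathcal X$. Equation (8) at $x=\bar x_t$, together with (12), gives
$$v_t=\big(\min\{\nu,G-\mu\bar a\},\,-\mu\bar b\big)+\mathrm{err},\qquad\|\mathrm{err}\|_\infty\le\nu/4+O(\gamma)\le\nu/2. \tag{14}$$
Hence $\|v_t\|\le2\nu$. The maps $a\mapsto a+\gamma\min\{\nu,G-\mu a\}$ and $b\mapsto(1-\gamma\mu)b$ are nondecreasing. Each moves both endpoints of the corresponding side of $\mathcal X$ inward by at least $\gamma\nu/2$. So $w_{t+1}\in\mathcal X$, and the induction is complete.

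**The ascent.** Write $w_t=(a_t,b_t)$. Let $a_*=(G-\nu)/\mu$ and $m_t=\min\{a_*,\min_{s\in I_t}a_s\}$. By (14) and monotonicity,
$$a_{t+1}\ge m_t+\gamma\nu/2\qquad(t\ge t_0).$$
Thus $m_t$ is nondecreasing, and $m_{t+K}\ge\min\{a_*,m_t+\gamma\nu/2\}$.

For the cold start, $m_{t_0}=a_*$. For the warm start, $m_{t_0}\ge-\nu/(2\mu)$, so $m_t=a_*$ after at most $K\lceil2G/(\mu\nu\gamma)\rceil\le C/\gamma$ further rounds. Whenever $a_t\ge a_*$, we have $\|\nabla F(w_t)\|^2\ge(G-\nu)^2>\Gamma-\varepsilon$. ∎

### A.5 Proof of Theorem 3

We may assume that $\Gamma+\varepsilon<M^2$, since otherwise the first alternative always holds. Define
$$H(G)=G\bigg(G-\frac{\beta\sigma_g}{\sqrt{G^2+\sigma_g^2}}\bigg),\qquad h=H\big(\sqrt{\Gamma+\varepsilon}\big).$$
The function $H$ is Lipschitz on $[0,M]$. It is positive and increasing for $G>\sqrt\Gamma$. Hence $0<h<M^2$.

**Lemma 2 (One Round).** *Fix $R>0$. For each $t\ge t_0$, there is an event of probability at least $1-Ce^{-cN}$ on which $D_t\le R\gamma$ implies*
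$$\langle\nabla F(w_t),v_t\rangle\le-H(\|\nabla F(w_t)\|)+h/4+O(\gamma).$$
*The constants may depend on $R$. If $\sigma_l=0$, the event has probability one.*

**Proof:** Let $\delta=h/(16K+8)$. Condition on $x=w_{t-K+1}$, which is independent of the samples of all rounds in $I_t$. Write
$$g_n=\nabla F_n(x),\quad g=\nabla F(x),\quad G=\|g\|,\quad\zeta_s^n=\zeta_s^n(x),\quad z_s^n=\langle g_n,\zeta_s^n\rangle .$$
Below, $s$ ranges over $I_t$.

*The size of the bias.* Put $\alpha=G^2/(G^2+\sigma_g^2)$ and $a_n=\alpha g_n-g=\alpha(g_n-g)-(1-\alpha)g$. By Assumption 2,
$$\operatorname{avg}_n\|a_n\|^2\le\alpha^2\sigma_g^2+(1-\alpha)^2G^2=\frac{G^2\sigma_g^2}{G^2+\sigma_g^2}.$$
By (5), $\mathbb E\max_s\langle a_n,\zeta_s^n\rangle\le\beta\|a_n\|$. These maxima are independent across clients and bounded by $4M^2$ in absolute value. By Hoeffding's inequality, with probability at least $1-e^{-cN}$,
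$$\operatorname{avg}_n\max_s\langle a_n,\zeta_s^n\rangle\le\frac{\beta G\sigma_g}{\sqrt{G^2+\sigma_g^2}}+\delta. \tag{15}$$

*The direction of the bias.* For $u=(u_s)_{s\in I_t}\in(R\mathbb B)^K$, define
$$\psi_n(u)=\min_s\big(\langle g_n,u_s\rangle-z_s^n\big)-\min_s\langle g_n,u_s\rangle .$$
Then $|\psi_n|\le2M^2$ and $|\psi_n(u)-\psi_n(u')|\le2\sum_s|\langle g_n,u_s-u_s'\rangle|$. For fixed $u$, evaluating the first minimum at a minimizer of the second shows that $\mathbb E\psi_n(u)\le0$.

We need a bound that is uniform in $u$ and independent of $d$. The matrix $\operatorname{avg}_ng_ng_n^\top$ has trace at most $M^2$. So its eigenvectors with eigenvalue above $(\delta/R)^2$ span a subspace of dimension at most $(MR/\delta)^2$. Take a $(\delta/M)$-net of the ball of radius $R$ in this subspace, with size bounded in terms of $MR/\delta$ alone.

For $u_s\in R\mathbb B$, let $u_s'$ be the net point nearest to the projection of $u_s$ onto the subspace. The part of $u_s$ orthogonal to the subspace contributes at most $\delta$ to $\operatorname{avg}_n|\langle g_n,u_s-u_s'\rangle|$, by Cauchy–Schwarz. The net error contributes at most another $\delta$.

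Apply Hoeffding's inequality to every $K$-tuple of net points. With probability at least $1-Ce^{-cN}$,
$$\sup_{u\in(R\mathbb B)^K}\operatorname{avg}_n\psi_n(u)\le(4K+1)\delta. \tag{16}$$
If $\sigma_l=0$, both (15) and (16) hold almost surely.

*Combining the two.* Suppose that (15) and (16) hold and that $D_t\le R\gamma$. Take $u_s=(w_s-x)/\gamma$. By (4) and (9),
$$\langle g_n,u_{s_n}\rangle-z_{s_n}^n\le\min_s\big(\langle g_n,u_s\rangle-z_s^n\big)+O(\gamma).$$
Hence $-z_{s_n}^n\le\psi_n(u)+O(\gamma)$. Using (8) and $-g=a_n-\alpha g_n$, we obtain
$$\begin{aligned}\langle g,v_t\rangle&=-G^2+\operatorname{avg}_n\langle a_n,\zeta_{s_n}^n\rangle-\alpha\operatorname{avg}_nz_{s_n}^n+O(\gamma)\\&\le-H(G)+(4K+2)\delta+O(\gamma).\end{aligned}$$
Finally, $(4K+2)\delta=h/4$, and replacing $g$ by $\nabla F(w_t)$ costs $O(\gamma)$. ∎

Now fix the following constants, none of which depends on $\gamma$:
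$$\lambda=\frac h{8K},\qquad p=\frac h{24KM^2},\qquad\Lambda=\frac{24KM}h,\qquad\tau=K\Big\lceil\frac{16M^2}h\Big\rceil,$$
$$A=2(\tau+K)M(1+\Lambda M),\qquad R_0=2A/p^K,\qquad R=R_0+A .$$

**Lemma 3 (The Cache Stays Together).** *Let $\gamma$ be small enough. Suppose that for all $t_0\le t<t_0+T$, the event of Lemma 2 holds with this $R$, and $\|\nabla F(w_t)\|^2>\Gamma+\varepsilon$. Then $D_t\le R\gamma$ for all $t_0\le t\le t_0+T$.*

**Proof:** For a compact convex set $W$, define
$$Q_t(W)=\max_{w\in W}\langle\nabla F(w_t),w\rangle-\operatorname{avg}_n\min_{w\in W}\langle\nabla F_n(w_t),w\rangle,\qquad\Psi_t(W)=\operatorname{diam}W+\Lambda Q_t(W).$$
Equivalently,
$$Q_t(W)=\max_{w\in W}\operatorname{avg}_n\max_{w'\in W}\langle\nabla F_n(w_t),w-w'\rangle .$$
This form shows that $0\le Q_t(W)\le M\operatorname{diam}W$. It also shows that $\Psi_t$ is monotone under inclusion, translation invariant and positively homogeneous, and that
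$$\Psi_t(W+r\mathbb B)\le\Psi_t(W)+2r(1+\Lambda M), \tag{17}$$
$$|\Psi_{t'}(W)-\Psi_t(W)|\le\Lambda L\|w_{t'}-w_t\|\operatorname{diam}W. \tag{18}$$

We divide time into epochs of at most $\tau+K$ rounds, and show that $\Psi_t(W_t)\le R_0\gamma$ whenever an epoch starts at $t$. This holds at $t=t_0$, because $D_{t_0}\le KM\gamma$ for both starts.

Suppose that it holds at $t$. By (10), the iterates with indices $t-K+1,\dots,t+\tau+K$ lie in a set of diameter at most $R\gamma$. If $t+\tau+K\ge t_0+T$, we are done. Otherwise, put $g_n=\nabla F_n(w_t)$ and $g=\nabla F(w_t)$.

For small $\gamma$, Lemma 2 gives $\langle g,v_s\rangle\le-h/2$ for $t\le s\le t+\tau$. By (3), the maximum of $\langle g,\cdot\rangle$ over $W_s$ therefore falls by at least $\gamma h/2$ every $K$ rounds. Thus
$$\max_{W_{t+\tau}}\langle g,\cdot\rangle\le\max_{W_t}\langle g,\cdot\rangle-\frac{\tau\gamma h}{2K}. \tag{19}$$

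Let $\ell_s^n=\min_{r\in I_s}\langle g_n,y_r^n\rangle$. This differs from $\min_{W_s}\langle g_n,\cdot\rangle$ by at most $\gamma M^2$. Together with (10), this gives
$$\ell_s^n\ge\ell_{s-1}^n-3\gamma M^2 .$$
Call round $s$ *fresh* if at least $pN$ clients satisfy $\ell_s^n\le\ell_{s-1}^n-\lambda\gamma$.

*Case 1: none of the rounds $t+1,\dots,t+\tau$ is fresh.* In each of these rounds, $\operatorname{avg}_n\ell_s^n$ falls by at most $(\lambda+3pM^2)\gamma=\gamma h/(4K)$. Combining this with (19),
$$Q_t(W_{t+\tau})\le Q_t(W_t)-\frac{\tau\gamma h}{2K}+\frac{\tau\gamma h}{4K}+2\gamma M^2\le Q_t(W_t)-\frac{\tau\gamma h}{8K}.$$
By (10), the diameter grows by at most $2\tau\gamma M$. The choice of $\Lambda$ then gives
$$\Psi_t(W_{t+\tau})\le(R_0-\tau M)\gamma .$$
The next epoch starts at $t'=t+\tau$.

*Case 2: some round $s\in\{t+1,\dots,t+\tau\}$ is fresh.* For each of the clients that make it fresh, $\ell_s^n$ is attained by the new model $y_s^n$. By smoothness,
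$$F_n(y_s^n)\le F_n(y_r^n)-\lambda\gamma+O(\gamma^2)\qquad\text{for all }r\in I_{s-1}.$$
The model $y_s^n$ remains cached in rounds $s,\dots,s+K-1$. For small $\gamma$, (4) forces these clients to select indices at least $s$ in all of those rounds. Lemma 1, (10) and (17) now give
$$\Psi_t(W_{s+K})\le(1-p^K)\Psi_t(W_t)+A\gamma\le(R_0-A)\gamma\le(R_0-\tau M)\gamma .$$
The next epoch starts at $t'=s+K$.

In both cases, (18) yields
$$\Psi_{t'}(W_{t'})\le(R_0-\tau M)\gamma+\Lambda LR^2\gamma^2\le R_0\gamma$$
for small $\gamma$. This completes the induction. ∎

**Completing the proof.** With probability at least $1-CTe^{-cN}$, the events of Lemma 2 hold for all $t_0\le t<t_0+T$. Assume this, and suppose that the first alternative of the theorem fails. Lemma 3 gives $D_t\le R\gamma$ throughout. Smoothness, (3) and Lemma 2 then give, for small $\gamma$,
$$F(w_{t+1})\le\max_{s\in I_t}F(w_s)+\gamma\langle\nabla F(w_t),v_t\rangle+O(\gamma^2)\le\max_{s\in I_t}F(w_s)-\frac{\gamma h}2 .$$
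So the maximum of $F$ over the window falls by at least $\gamma h/2$ every $K$ rounds. Its initial value is at most $F(w_{t_0})+KM^2\gamma$. Therefore
$$F(w_{t_0+T})\le F(w_{t_0})+KM^2\gamma-\frac{h}{2K}\,\gamma T,$$
which is the second alternative. ∎
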